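# A characterization of recurrent knapsacks with compact linear formulations

Claude

*Autonomous unpublished manuscript*

Superincreasing weights give knapsack polytopes with a short linear description for every right-hand side. We study weights that grow more slowly, like $\lambda^i$ with $1<\lambda<2$, and allow additional variables. Consider a linear recurrence whose characteristic polynomial is monic and integral and has $\lambda$ as a root of largest modulus. Its integer solutions that stay within a factor 2 of a geometric progression of ratio $\lambda$ have linear formulations of uniformly polynomial size, for all right-hand sides, if and only if no other root has modulus greater than 1. For an irreducible polynomial this says that $\lambda$ is a Pisot or a Salem number. Otherwise, for every large $n$, some initial values and some right-hand side require size $\exp(\Omega(n^{1/5}))$. The same lower bound holds for the weights $1,\lambda,\dots,\lambda^{n-1}$, for almost every $\lambda\in(1,2)$.

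integer programming; extended formulations

## 1. Introduction

For positive weights $a_0,\dots,a_{n-1}$ and $b\ge0$, the *knapsack polytope* is $P_{a,b}=\mathrm{conv}\{x\in\{0,1\}^n: ax\le b\}$. Laurent and Sassano [10] proved that the bounds and the minimal cover inequalities describe $P_{a,b}$ for every $b$ exactly when the weights are *weakly superincreasing*: listed in increasing order, each is at least the sum of its predecessors. In that case $O(n)$ inequalities suffice. Complete descriptions are also known for superincreasing knapsacks with bounded integer variables [7] and for divisible weights [12].

Behind these results lies a wider question: which sequences of weights admit a short linear description, of any kind, for every right-hand side? The theorem of [10] covers the weights $\lambda^i$ with $\lambda\ge2$. We ask what happens below this rate of growth.

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system, possibly with additional variables and equations, whose solution set projects onto $P$. It does not increase when $P$ is replaced by a face. For an infinite sequence $a$, let $\mathrm{xc}_n(a)$ be the maximum over $b$ of the extension complexity of the knapsack polytope on its first $n$ terms.

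Pokutta and Van Vyve [13] found knapsack polytopes of extension complexity $2^{\Omega(\sqrt n)}$, and the bound has recently been raised to $2^{\Omega(n)}$ [16, Appendix B.5]. These constructions write a hard combinatorial problem into the digits of the weights, so they must choose the weights freely. They do not apply to a geometric or recurrent sequence, which has a fixed number of parameters.

An algebraic integer $\lambda>1$ is a *Pisot number* if its other conjugates have modulus less than 1. It is a *Salem number* if they have modulus at most 1, with equality for at least one. Pisot numbers are the bases in which digit strings over every finite alphabet can be normalized by a finite automaton [2,5]. Among $\lambda\in(1,2)$, they are also the numbers at which the polynomials with coefficients $0,\pm1$ take a set of values without accumulation points [1]. Such results concern the states of a dynamic program and give no lower bound for arbitrary linear formulations.

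We use the following two published theorems.

**Theorem 1.1** [15]. *Take finitely many points of a polytope $P$ and finitely many inequalities valid for $P$. The matrix of slacks is a sum of at most $\mathrm{xc}(P)+1$ nonnegative matrices of rank one.*

**Theorem 1.2** [11]. *There is a constant $C$ with the following property. Let $h(z)=1+\sum_{i\ge1}b_iz^i$ with $b_i\in\{0,\pm1\}$, and let $\delta>0$. Then $\{z\in[1/2,2^{-2/3}]:|h(z)|\le\delta\}$ has measure at most $C\delta$. The same holds on $[2^{-2/3},2^{-1/2}]$ if $b_i=0$ for all $i\equiv1\pmod 3$, or if $b_i=0$ for all $i\equiv2\pmod 3$.*

Let $f$ be a monic integer polynomial with a real root $\lambda>1$ and no root of larger modulus. An *$f$-sequence* is an infinite sequence of positive numbers that satisfies the linear recurrence with characteristic polynomial $f$, and

$$\tfrac12\lambda^i\le a_i/a_0\le2\lambda^i\qquad\text{for all } i\ge0 .$$

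Our main result, Theorem 3.4, concerns $\lambda<2$. It states that $\mathrm{xc}_n$ is polynomially bounded over the integer $f$-sequences if and only if $\lambda$ is the only root of modulus greater than 1. Otherwise its maximum over these sequences is at least $\exp(\Omega(n^{1/5}))$. For instance, the recurrence $a_{i+3}=a_{i+1}+a_i$ gives linear size, while $a_{i+4}=a_{i+1}+a_i$ admits no polynomial bound.

Theorem 4.1 gives the same lower bound for $a_i=\lambda^i$, for almost every $\lambda\in(1,2)$. Thus, outside a null set of ratios, a geometric sequence has polynomial-size formulations for all right-hand sides only when it is superincreasing. That null set contains all Pisot and Salem numbers below 2.

## 2. Knapsacks with nearly orthogonal solutions

Our lower bounds come from a right-hand side at which the almost tight solutions are few, and many of them are nearly orthogonal on a fixed set of coordinates. The proof views a nonnegative factorization as a probability distribution, as in [3,4], and uses the entropy argument of [8]. Limited independence is also the theme of [16], but no result from there is used.

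Fix index sets $T\subseteq J$ with $|T|=m\ge1$. Write $\sigma(x)=(2x_i-1)_{i\in T}\in\{\pm1\}^m$. Let $F$ be the set of feasible 0–1 points with support in $J$, so that $\mathrm{conv}\,F$ is a face of $P_{a,b}$.

**Lemma 2.1.** *Let $N\ge2$ be an integer and let $\Delta,\gamma>0$. Suppose that*

(a) *the points $x\in F$ with $ax\ge b-m\Delta$ give at most $N^2$ distinct vectors $\sigma(x)$;*

(b) *there are $x^1,\dots,x^N\in F$ with $ax^j\ge b-\Delta$ and $\sigma(x^i)\cdot\sigma(x^j)\le\gamma m$ for $i\ne j$.*

*Then $r=\mathrm{xc}(P_{a,b})+1$ satisfies*

$$1\le 50\,\ln N\,\ln(4mr)\Big(\gamma+\frac{4mr}{N}\Big).\tag{2.1}$$

**Proof.** For $y\in\{\pm1\}^m$ put $A(y)=1+\max|y\cdot\sigma|$, the maximum being over the vectors in (a). The inequality

$$y\cdot\sigma(x)\le A(y)+(b-ax)/\Delta$$

is valid for $F$. This follows from the definition of $A$ if $b-ax\le m\Delta$, and from $y\cdot\sigma(x)\le m$ otherwise.

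Write $\sigma^j=\sigma(x^j)$. The slack at $x^j$ is

$$S(y,j)=A(y)+(b-ax^j)/\Delta-y\cdot\sigma^j\in[1,4m].$$

Let $\bar S$ be its mean for uniform $y$ and $j$. The expected maximum of $M$ sums of $m$ independent random signs is at most $\sqrt{2m\ln M}$. Hence

$$1\le\bar S\le2+\sqrt{2m\ln(2N^2)}\le5\sqrt{m\ln N}.\tag{2.2}$$

By Theorem 1.1, $S(y,j)=\sum_{k=1}^r u_k(y)v_k(j)$ with $u_k,v_k\ge0$. Choose $(k,y,j)$ with probability

$$p(k,y,j)=\frac{u_k(y)v_k(j)}{2^mN\bar S}.$$

The marginals satisfy $p(y)\le4m2^{-m}$ and $p(j)\le4m/N$. Given $k$, the variables $y$ and $j$ are independent. Let $\bar y_k$ and $\bar\sigma_k$ be the conditional means of $y$ and $\sigma^j$.

Since $A(-y)=A(y)$, the uniform mean of $S(y,j)\,(y\cdot\sigma^j)$ is $-m$. Thus $\mathbb E_p(\bar y_k\cdot\bar\sigma_k)=-m/\bar S$, and the Cauchy–Schwarz inequality gives

$$m^2\le\bar S^2\;\mathbb E_p|\bar y_k|^2\;\mathbb E_p|\bar\sigma_k|^2.\tag{2.3}$$

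A random sign with mean $\tau$ has entropy at most $\ln2-\tau^2/2$. By subadditivity of entropy,

$$m\ln2-\tfrac12\mathbb E_p|\bar y_k|^2\ \ge\ H(y\mid k)\ \ge\ H(y)-\ln r\ \ge\ m\ln2-\ln(4mr).$$

So $\mathbb E_p|\bar y_k|^2\le2\ln(4mr)$.

By (b), $|\bar\sigma_k|^2\le\gamma m+m\sum_jp(j\mid k)^2\le\gamma m+m\max_jp(j\mid k)$. Therefore

$$\mathbb E_p|\bar\sigma_k|^2\le\gamma m+m\sum_k\max_jp(k,j)\le m\Big(\gamma+\frac{4mr}N\Big).$$

Substituting these two bounds and (2.2) into (2.3) gives (2.1). □

The hypotheses of Lemma 2.1 can be obtained from estimates on pairs of solutions alone. This is why a single random parameter will suffice. We write $a(S)$ for the weight of a set $S$, and $\sigma(S)$ for the value of $\sigma$ at its incidence vector.

**Lemma 2.2.** *Let $a$ be a random vector of positive weights, and let $U,T$ be disjoint index sets with $|T|=m$. Let $V$ be a family of subsets of $U$ such that every subset of $U$ always has the same weight as some member of $V$. Suppose that $\emptyset\ne V_0\subseteq V$, $\varrho\ge1$ and $Q>0$ satisfy:*

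(H1) *the weights of distinct subsets of $T$ always differ by at least 1;*

(H2) *the weights $a(v\cup t)$, for $v\in V_0$ and $t\subseteq T$, always lie in some interval of length $|V_0|/\varrho$;*

(H3) *for all $v\in V_0$, $t,t'\subseteq T$ and $\delta>0$,*

$$\sum_{v'\in V\setminus\{v\}}\Pr\big(|a(v\cup t)-a(v'\cup t')|\le\delta\big)\le Q\varrho\delta .$$

*If $m$ exceeds an absolute constant, then with probability at least $1-16Qm\exp(-m^{1/5}/10)$ there is $b$ such that $\mathrm{xc}(P_{a,b})\ge\exp(m^{1/5}/30)$.*

**Proof.** Set

$$N=\lceil\exp(m^{1/5}/10)\rceil,\qquad\Delta=\frac{4N}{\varrho2^m},\qquad\gamma=2\sqrt{\frac{\ln N}m}.$$

For large $m$ we have $m\Delta<1$.

A *configuration* is a pair $(v,t)$ with $v\in V$ and $t\subseteq T$, and its weight is $a(v\cup t)$. Two distinct configurations are *neighbors* if their weights differ by at most $m\Delta$. By (H1), neighbors have different first components. Call $(v,t)$ *good* if it has fewer than $N^2$ neighbors, and each neighbor $(v',t')$ satisfies $\sigma(t)\cdot\sigma(t')\le\gamma m$.

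Fix $(v,t)$ with $v\in V_0$. By (H3), its expected number of neighbors is at most $2^mQ\varrho m\Delta=4QmN$. By Hoeffding's inequality, the fraction of sets $t'$ with $\sigma(t)\cdot\sigma(t')>\gamma m$ is at most $e^{-\gamma^2m/2}=N^{-2}$. So the expected number of neighbors with such a $t'$ is at most $4Qm/N$. Hence $(v,t)$ fails to be good with probability at most $8Qm/N$.

By Markov's inequality, with probability at least $1-16Qm/N$, at least half of the $|V_0|2^m$ configurations with $v\in V_0$ are good. Fix such a vector $a$. The interval in (H2) has length at least 1, by (H1), so it is covered by at most

$$\frac{2|V_0|}{\varrho\Delta}=\frac{|V_0|2^m}{2N}$$

intervals of length $\Delta$. One of them contains the weights of $N$ good configurations. Let $b$ be the largest of these $N$ weights, and put $J=U\cup T$.

Condition (b) of Lemma 2.1 holds because these configurations are good and are mutual neighbors. Condition (a) holds because the one of weight $b$ has fewer than $N^2$ neighbors, and every point of $F$ has the same weight and the same vector $\sigma$ as some configuration.

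If $4mr\le\sqrt N$, then (2.1) gives

$$1\le25(\ln N)^2\big(\gamma+N^{-1/2}\big)=50\cdot10^{-5/2}+o(1),$$

which is false for large $m$. Hence $r>\sqrt N/(4m)$, and the bound follows. □

## 3. Recurrent weights with compact formulations

The upper bound is the path formulation of a dynamic program (see e.g. [14]). Its states are counted through algebraic conjugates, an idea that goes back to Garsia [6] and underlies [5].

**Fact 3.1.** *Suppose that $\lambda>1$ is a simple root of the monic integer polynomial $g$, and that all other roots have modulus at most 1. Then $\mathrm{xc}_n(a)$ is bounded by a polynomial in $n$, uniformly over all $g$-sequences. The bound is $O(n)$ if the other roots have modulus less than 1.*

**Proof.** Constants depend only on $g$. Let $d=\deg g$, and fix a norm on $\mathbb R[X]/(g)$. Every residue has a unique decomposition $s=s(\lambda)e+s^\circ$, where $e$ is the residue with $Xe=\lambda e$ and $e(\lambda)=1$, and $s^\circ(\lambda)=0$.

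On the residues vanishing at $\lambda$, multiplication by $X$ has the other roots of $g$ as its eigenvalues. Hence $B=1+\sum_{i<n}\|(X^i)^\circ\|$ is polynomially bounded in $n$. It is bounded by a constant if those roots have modulus less than 1.

Let $\varphi$ be the linear functional on $\mathbb R[X]/(g)$ with $\varphi(X^i)=a_i$. Then $\|\varphi\|=O(a_0)$ and $\varphi(e)=\lim a_i/\lambda^i\ge a_0/2$.

Fix the variables in decreasing order of index. Once $x_{n-1},\dots,x_j$ are fixed, the *state* is the integer residue $s=\sum_{i\ge j}x_iX^{i-j}$. It determines the weight used so far,

$$w=\varphi(X^js)=\lambda^j\varphi(e)\,s(\lambda)+O(a_0B).$$

Discard the state if $w>b$. If $w\le b-\sum_{i<j}a_i$, replace it by a single state from which all continuations are allowed.

For the remaining states, $w$ lies in an interval of length $O(a_0\lambda^j)$, so $s(\lambda)$ lies in an interval of length $O(B)$. Also $\|s^\circ\|\le B$. Being integer vectors, these states number $O(B^d)$.

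The transitions $s\mapsto Xs+x_{j-1}$ define an acyclic network with $O(nB^d)$ arcs, whose source–sink paths are the feasible points. Its polytope of unit flows projects onto $P_{a,b}$. □

For the converse we need many distinct subset sums. In the next two lemmas, $1<\lambda<2$, and $\mu\ne\lambda$ is a complex number with $|\mu|>1$. Put $L=1/(\lambda-1)>1$. By the greedy algorithm, every number in $[0,L]$ has an *expansion* $\sum_{i\ge1}x_i\lambda^{-i}$ with $x_i\in\{0,1\}$. The first lemma, and the idea of its proof, are essentially due to Akiyama and Komornik [1].

**Lemma 3.2.** *There are 0–1 sequences $x,x'$ such that*

$$\sum_{i\ge0}(x_i-x_i')\lambda^{-i}=0,\qquad\sum_{i\ge0}(x_i-x_i')\mu^{-i}\ne0 .$$

**Proof.** If $\mu$ is a positive real number, take $x=(1,0,0,\dots)$, and let $x'$ be an expansion of 1, with $x_0'=0$. The claim follows by strict monotonicity in the base.

Otherwise, let $\Omega$ be the closed convex hull of $\{\mu^{-k}:k\ge0\}$, so that $\mu^{-1}\Omega\subseteq\Omega$. Suppose that $2-\mu\in\Omega$. Then each $\mu^{-k}$ with $k\ge1$ is the midpoint of the distinct points $\mu^{1-k}$ and $(2-\mu)\mu^{-k}$ of $\Omega$. The only possible extreme points are then 0 and 1, which forces $\mu$ to be positive.

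So $2-\mu\notin\Omega$, and there is $w\in\mathbb C$ with $\mathrm{Re}\,\big(w(\mu^{-k}-2+\mu)\big)>0$ for all $k\ge0$. With $c_i=\mathrm{Re}\,\big(w(\mu-1)\mu^{-i}\big)$, this reads

$$c_0-c_1-\dots-c_k>0\qquad(k\ge0).\tag{3.1}$$

For $k\ge0$, consider the sequence with $x_0=1$, $x_1=\dots=x_k=0$, and, for $i>k$, $x_i=1$ exactly when $c_i>0$. Its value $r_k=\sum x_i\lambda^{-i}$ tends to $1<L$ as $k\to\infty$. Take the least $k$ with $r_k\le L$, the corresponding $x$, and an expansion $x'$ of $r_k$, with $x_0'=0$.

If $k\ge1$, then $r_k\ge r_{k-1}-\lambda^{-k}>L-\lambda^{-k}$, which forces $x_1'=\dots=x_k'=1$. For $i>k$ we have $(x_i-x_i')c_i\ge0$. So (3.1) gives $\sum(x_i-x_i')c_i>0$, and the second sum in the statement is nonzero. □

**Lemma 3.3.** *There are $\kappa>\lambda$ and $c>0$ such that, for every $D$, the 0–1 polynomials $p$ of degree less than $D$ give at least $c\kappa^D$ distinct pairs $(p(\lambda),p(\mu))$.*

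**Proof.** Identify a binary word of length $\ell$ with a polynomial of degree less than $\ell$, the first letter being the highest coefficient. Put $K=\max\{L,1/(|\mu|-1)\}$. For $\alpha\in\{\lambda,\mu\}$, call two words of equal length *$\alpha$-apart* if $|p(\alpha)-p'(\alpha)|\ge K$. This property survives adding a common prefix. Since $|\alpha|K-1\ge K$, it also survives appending arbitrary words of equal length.

It suffices to find $\ell$ and more than $\lambda^\ell$ words of length $\ell$, any two of which are $\lambda$-apart or $\mu$-apart. Distinct concatenations of $\lfloor D/\ell\rfloor$ such words then give distinct pairs.

Associate with a word $p$ of length $\ell$ the interval $I(p)=\lambda^{-\ell}(p(\lambda)+[0,L])$. The intervals of the two one-letter extensions of $p$ have union $I(p)$. Since $\lambda<2$, their interiors cover its interior.

*Step 1. There are two $\mu$-apart words whose intervals share an open interval.* Truncate the sequences of Lemma 3.2 to words $p,p'$ of length $\ell$. Their intervals meet, and $|p(\mu)-p'(\mu)|\ge2K$ for large $\ell$. If they meet only at an endpoint, that point is interior to the interval of a third word of length $\ell$. This interval overlaps both, and the third word is $\mu$-apart from one of $p,p'$.

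*Step 2. Almost every point lies in the intervals of arbitrarily many pairwise $\mu$-apart words.* Let $G\subseteq[0,L]$ consist of the points lying in the intervals of two $\mu$-apart words. Prefixing any word $q$ to the words of Step 1 shows that $G$ occupies at least a fixed positive fraction of $I(q)$. By the Lebesgue density theorem, $G$ has full measure.

There are countably many words. So for almost every $z$, whenever $z\in I(q)$, the rescaled point $\lambda^{|q|}z-q(\lambda)$ belongs to $G$. Thus every such $q$ has two $\mu$-apart extensions whose intervals contain $z$.

Let $k_\ell(z)$ be the largest number of pairwise $\mu$-apart words of length $\ell$ whose intervals contain $z$. It is nondecreasing in $\ell$. Repeating the splitting just described shows that it tends to infinity almost everywhere. Hence $\int k_\ell\to\infty$.

*Step 3.* Some translate of a grid of spacing $(K+L)\lambda^{-\ell}$ satisfies

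$$\sum_{z\text{ in the grid}}k_\ell(z)\ \ge\ \frac{\lambda^\ell}{K+L}\int k_\ell .$$

For large $\ell$ this exceeds $\lambda^\ell$. Words whose intervals contain different grid points are $\lambda$-apart. So the families counted at the grid points together form the required set. □

These lemmas lead to the characterization.

**Theorem 3.4.** *Let $f$ be a monic integer polynomial with a real root $\lambda\in(1,2)$ and no root of larger modulus. The following are equivalent:*

(i) *every root of $f$ different from $\lambda$ has modulus at most 1;*

(ii) *there is a polynomial in $n$ that bounds $\mathrm{xc}_n(a)$ for all integer $f$-sequences $a$.*

*If they fail, there is $c>0$ such that, for every sufficiently large $n$, some integer $f$-sequence satisfies $\mathrm{xc}_n(a)\ge\exp(cn^{1/5})$.*

**Proof.** (i) ⇒ (ii). The minimal recurrence of an integer $f$-sequence has as characteristic polynomial one of the finitely many monic integer divisors $g$ of $f$. Since $a_i/\lambda^i$ is bounded above and away from zero, $\lambda$ is a simple root of $g$. Apply Fact 3.1.

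Now let $\mu\ne\lambda$ be a root with $|\mu|>1$. We prove the last assertion, which also gives (ii) ⇒ (i). Constants depend only on $f$, and $n$ is large.

*Step 1. The weights.* Let $g$ be the product of the distinct minimal polynomials of $\lambda$ and $\mu$, and let $d=\deg g$. Then $g$ divides $f$ and has no repeated roots. Each of its irreducible factors has a root of modulus greater than 1. Let $\theta$ be the least modulus greater than 1 of a root of $g$.

For a polynomial $Z$, let $[Z]\in\mathbb R^d$ be the coefficient vector of $Z$ modulo $g$. Put $\|Z\|=\max\{|Z(\alpha)|:g(\alpha)=0\}$. This defines a norm on the residues, so it is equivalent to the Euclidean norm of $[Z]$.

Choose $\xi$ uniformly in a small open ball centered at $(1,\lambda,\dots,\lambda^{d-1})$, and set $a_i=\xi\cdot[X^i]$. Since $\|X^i\|=\lambda^i$, we can fix the radius so that $|a_i-\lambda^i|\le\lambda^i/4$ for all $i$. Then $a$ is an $f$-sequence. For some constant $C$, and whenever $[Z]\ne0$,

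$$|\xi\cdot[Z]|\le C\|Z\|,\qquad\Pr\big(|\xi\cdot[Z]|\le\delta\big)\le C\delta/\|Z\|.\tag{3.2}$$

Identify a set $S$ of indices with the polynomial $\sum_{i\in S}X^i$, so that $a(S)=\xi\cdot[S]$.

*Step 2. The set $U$.* Take $\kappa$ from Lemma 3.3, and fix $\beta>0$ with $\kappa^{1-\beta}>\lambda$. Put $n_0=\lceil\beta n\rceil$ and $U=\{n_0,\dots,n-1\}$. Let $V$ contain one subset of $U$ for each residue that occurs. By Lemma 3.3,

$$|V|/\lambda^n\to\infty.\tag{3.3}$$

The diameter of $V$ is at most $L\lambda^n$.

For distinct $v,v'\in V$, write $v-v'=X^{n_0}Z$, where $Z$ has coefficients $0,\pm1$. Some irreducible factor of $g$ does not divide $Z$. The product of $Z(\alpha)$ over the roots of that factor is a nonzero integer. Each root with $|\alpha|\le1$ has $|Z(\alpha)|\le n$, so some root with $|\alpha|>1$ has $|Z(\alpha)|\ge n^{-d}$. Therefore

$$\|v-v'\|\ge R_0:=\theta^{n_0}n^{-d}.\tag{3.4}$$

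*Step 3. The set $T$.* Fix an integer $s$ with $\lambda^s\ge4$, and fix $\beta'>0$ with $\lambda^{s\beta'}<\theta^\beta$. Put $m=\lfloor\beta'n\rfloor$ and $T=\{s,2s,\dots,ms\}$. Since $\theta\le\lambda$, the sets $T$ and $U$ are disjoint. For $t,t'\subseteq T$,

$$\|t-t'\|\le2\lambda^{ms}\le R_0/2.\tag{3.5}$$

The weight $a_{js}$ exceeds the sum of the earlier weights in $T$ by at least $(\frac34-\frac5{12})\lambda^{js}>1$. So (H1) holds.

*Step 4. The family $V_0$.* Consider the closed balls with center in $V$ and radius $R\ge R_0$. Choose one that maximizes the number of members of $V$ it contains, divided by $R$. Let $V_0$ be these members, and let $M=|V_0|/R$ be the maximum.

By (3.2) and (3.5), the weights in (H2) lie in an interval of length $3CR$. So (H2) holds with $\varrho=M/(3C)$. Since $M\ge|V|/(L\lambda^n)$, (3.3) gives $\varrho\ge1$.

Condition (H3) follows from an energy estimate of the kind used for projections by Kaufman [9]. By (3.2), (3.4) and (3.5), the sum in (H3) is at most

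$$2C\delta\sum_{v'\ne v}\|v-v'\|^{-1}.$$

By the choice of $M$, the shell $2^jR_0\le\|v-v'\|<2^{j+1}R_0$ contains at most $2^{j+1}R_0M$ members of $V$. It therefore contributes at most $4C\delta M$. Only $O(n)$ shells are nonempty, so (H3) holds with $Q=O(n)$.

*Step 5. Conclusion.* By Lemma 2.2, some $\xi$ and $b$ satisfy $\mathrm{xc}(P_{a,b})\ge\exp(m^{1/5}/30)$. Increase $b$ slightly, keeping the feasible set, so that no subset has weight exactly $b$. A sufficiently close rational $\xi$ in the ball then gives the same polytope. Clearing denominators yields an integer $f$-sequence, since $g$ is monic. □

**Corollary 3.5.** *If $f$ in Theorem 3.4 is irreducible, then* (ii) *holds if and only if $\lambda$ is a Pisot or a Salem number. In the Pisot case the bound is $O(n)$.*

The polynomials $X^2-X-1$ and $X^3-X-1$ define Pisot numbers, and $X^4-X^3-X^2-X+1$ defines a Salem number. The polynomial $X^4-X-1$ has $\lambda\approx1.221$ and two complex roots of modulus about $1.063$, so it falls under the lower bound.

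## 4. Geometric weights

The only parameter is now the ratio. For $\lambda\ge2$ the weights $\lambda^i$ are superincreasing, and the description of [10] has linear size.

**Theorem 4.1.** *Let $a_i=\lambda^i$.*

(i) *If $\lambda$ is a Pisot number, then $\mathrm{xc}_n(a)=O(n)$. If $\lambda$ is a Salem number, then $\mathrm{xc}_n(a)$ is polynomially bounded.*

(ii) *For Lebesgue-almost every $\lambda\in(1,2)$ there is $c>0$ such that $\mathrm{xc}_n(a)\ge\exp(cn^{1/5})$ for all sufficiently large $n$.*

**Proof.** Part (i) is Fact 3.1 for the minimal polynomial of $\lambda$.

For (ii), let $\Lambda$ be a nondegenerate compact subinterval of $(2^{2/3},2)$ or of $(\sqrt2,2^{2/3})$. In the first case call every index *admissible*, and put $\omega=2$. In the second case, following [11], call $i$ admissible if $i\not\equiv2\pmod3$, and put $\omega=2^{2/3}$. In both cases $\omega>\max\Lambda$. Constants below depend only on $\Lambda$.

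Fix $\beta>0$ with $\omega^{1-6\beta}>\max\Lambda$, and put $m=\lfloor\beta n\rfloor$. Let $T=\{6,12,\dots,6m\}$, and let $U$ consist of the admissible indices $i$ with $6m<i<n$. Let $V=V_0$ be the family of all subsets of $U$, so that $|V|=\Theta(\omega^{n-6m})$. Since $\lambda^6>8$, (H1) holds.

Divide $\Lambda$ into $n$ equal intervals. Choose $\lambda$ uniformly in one of them, with left endpoint $\lambda_0$. The total weight is at most $C\lambda_0^n$ for a constant $C$. So (H2) holds with $\varrho=|V|/(C\lambda_0^n)$, which is at least 1 for large $n$.

Let $v\ne v'$, and let $j$ be the largest index at which they differ. Then

$$a(v\cup t)-a(v'\cup t')=\pm\lambda^jh(1/\lambda),$$

where $h$ has constant term 1 and coefficients $0,\pm1$. In the second case, its coefficients vanish at all $i\equiv j-2\pmod3$. This residue is 1 or 2, because $j$ is admissible.

By Theorem 1.2, the difference has modulus at most $\delta$ with probability $O(n\delta\lambda_0^{-j})$. For given $v$ and $j$ there are $O(\omega^{j-6m})$ choices of $v'$. The sum in (H3) is therefore

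$$O\Big(n\delta\,\omega^{-6m}\sum_{j<n}(\omega/\lambda_0)^j\Big)=O(n\varrho\delta).$$

Apply Lemma 2.2, with $Q=O(n)$, on each of the $n$ intervals. The set of $\lambda\in\Lambda$ with $\mathrm{xc}_n(a)<\exp(m^{1/5}/30)$ has measure $O(n^2\exp(-m^{1/5}/10))$. These measures are summable in $n$. The Borel–Cantelli lemma, applied to countably many intervals $\Lambda$, proves (ii) on $(\sqrt2,2)$.

Finally, all but countably many $\lambda\in(1,\sqrt2]$ have a power $\lambda^s$ in $(\sqrt2,2)$. Setting $x_i=0$ for all $i$ not divisible by $s$ gives a face that is a knapsack polytope of ratio $\lambda^s$ on $\lceil n/s\rceil$ items. The preimage of a null set under $\lambda\mapsto\lambda^s$ is null, so (ii) holds on all of $(1,2)$. □

**Remark 4.2.** Theorem 4.1 does not decide an individual ratio such as $3/2$ or $\sqrt2$. We do not know whether the Pisot and Salem numbers are its only exceptions. Theorem 3.4 yields a complete characterization because the initial values may vary; the hard integer initial values depend on $n$ and are not explicit. The lower bounds are proved for linear formulations only, and we do not claim that the exponent $1/5$ is best possible.
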